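# Sharp Per-Layer Degree Thresholds in Multilayer Degree-Corrected Blockmodels with Switching Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

In multilayer stochastic blockmodels, communities can be recovered from nearly empty layers as long as the total degree of a vertex diverges. We show that this fails when vertices occasionally switch communities and their layer-specific degree corrections may depend on the switches. Consider two communities, $L$ layers, switching probability $\delta$, and expected degrees between $d$ and $D$ in every layer. Put $a_\delta=\operatorname{artanh}\sqrt{\delta/(1-\delta)}$. If $D/d=\kappa$ is fixed, the consensus communities can be recovered when $Ld^{2k-1}\to\infty$ and not when $Ld^{2k-1}\to0$, where $k=1+\lfloor a_\delta/\operatorname{artanh}\kappa^{-1/2}\rfloor$. If $D\gg\log L$, the threshold is $d\log L=2a_\delta^2$, so exponentially many layers are needed. Above each threshold a polynomial-time method is consistent, and below it no estimator beats random guessing. For any fixed number of communities, well-conditioned connectivity matrices and a small fraction of adversarial switches, we obtain perfect clustering from polynomially many layers with minimum expected degree $C/\log n$. The previous guarantee required degree of order $\log n$, and the order $1/\log n$ is optimal.

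## 1 Introduction

The main reason to analyze a collection of networks jointly is that weak evidence accumulates. Suppose $L$ layers share the same communities and a vertex has about $d$ edges in each. In the multilayer stochastic blockmodel, consistent clustering is then possible as soon as $Ld\to\infty$ (Paul and Chen, 2016; Lei, Zhang and Zhu, 2024). No single layer has to be informative.

Real layers differ in at least two ways that this model ignores. A vertex can be much more active in some layers than in others, and it can belong to a different community in a few of them. Agterberg, Lubberts and Arroyo (2025), henceforth ALA, allow for both. Each of their layers is a degree-corrected stochastic blockmodel (DCSBM; Karrer and Newman, 2011) with its own degree corrections. Their Theorem 3.3 shows that their algorithm DC-MASE still finds the underlying communities when every vertex switches in a small fraction of the layers. The guarantee requires expected degrees of order at least $\log n$ in every layer.

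ALA support a per-layer condition with a lower bound, their Theorem 3.4. In that construction, however, the degree of a vertex summed over all layers is bounded. It therefore leaves open whether individual layers need any signal when the total degree is large.

We ask what happens when the two features interact. *If a vertex may be unusually active in exactly the layers where it switches, how sparse can the layers be?* Such dependence is plausible. In the airport data of ALA, the estimated degree corrections and the monthly memberships both change at the start of the pandemic. Our contributions are as follows.

- **Bounded degree heterogeneity.** For two communities, the critical number of layers is $d^{-1}$, $d^{-3}$, $d^{-5},\dots$. The exponent jumps at explicit values of the switching rate and the degree ratio (Theorem 3.1).
- **Unbounded degree heterogeneity.** The critical number of layers is $\exp\{(2a_\delta^2+o(1))/d\}$ (Theorem 3.2). A per-layer degree condition is thus necessary even when every vertex has polynomially many edges in total.
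- **General blockmodels.** For a fixed number of communities, adversarial switching and maximum degree $n^{o(1)}$, we reduce the sufficient per-layer degree from $\log n$ to $1/\log n$. We prove that this order cannot be improved (Theorem 3.3).

Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendices.

### 1.1 Related Work

Without switching, sparse layers have been treated by Paul and Chen (2016), Lei and Lin (2023) and Lei, Zhang and Zhu (2024). Bhattacharyya and Chatterjee (2020) allow degree corrections common to all layers. Our random switching mechanism is that of Chen, Liu and Ma (2022), who found the minimax rates for $\delta=o(1)$ without degree corrections. See Gong, Huang and Li (2026) for recent thresholds with noisy layer labels. In all of these results, signal accumulates polynomially in $L$. Park and Arroyo (2026) prove a lower bound for mixed memberships that does not improve with $L$, because the information may be confined to one layer. In our lower bounds the layers are identically distributed.

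The underlying bias is known in biostatistics as informative cluster size (Williamson, Datta and Satten, 2003). The usual remedy, dividing by the observed size, fails here because most observed degrees are zero.

We use polynomial approximation and moment matching, following Lepski, Nemirovski and Spokoiny (1999) and especially the work of Wu and Yang (2019) on support size. See also Orlitsky, Suresh and Wu (2016) and, for latent proportions in Poisson mixtures, Ali (2026). Our cosine function is the classical limit of Chebyshev polynomials (van der Maas, 1954). The analysis of the semidefinite program follows Guédon and Vershynin (2016). Our contribution lies in the network problem, where no labels are known and the neighbors of a vertex switch too. This changes the thresholds, as Section 3.3 explains.

### 1.2 Notation

Limits are as $n\to\infty$. Constants in $\lesssim$ and $O(\cdot)$ depend only on quantities declared fixed. We write $\mathbf 1$ for the all-ones vector, $\|X\|$ for the spectral norm, and $\|X\|_\square=\max x^\top Xy$, with the maximum over sign vectors $x,y$. Note that $\|X\|_\square\le\sum_{ij}|X_{ij}|$. For a signed measure $\sigma$, $\|\sigma\|$ is the total mass of $|\sigma|$. The Chebyshev polynomial of degree $m$ is $\mathrm{Ch}_m$. For $\kappa>1$,

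$$\mathrm{Ch}_m\Big(\frac{\kappa+1}{\kappa-1}\Big)=\cosh\big(2m\operatorname{artanh}\kappa^{-1/2}\big),\qquad \frac1{1-2\delta}=\cosh(2a_\delta).\tag{1}$$

## 2 The Multilayer DCSBM with Switching

**Definition 1.** Let $z\in[K]^n$ be the *consensus* memberships. Layer $l\in[L]$ has memberships $z^{(l)}\in[K]^n$, positive degree corrections $\theta^{(l)}$ and a symmetric nonnegative $K\times K$ matrix $B^{(l)}$. Given these, the edges $A^{(l)}_{ij}$, $i<j$, are independent Bernoulli variables with means

$$P^{(l)}_{ij}=\theta^{(l)}_i\theta^{(l)}_jB^{(l)}_{z^{(l)}_iz^{(l)}_j}.$$

There are no loops. We call $t_i^{(l)}=\sum_{j=1}^nP^{(l)}_{ij}$ the expected degree; the term $j=i$ will be negligible.

The loss $\ell(\hat z,z)$ is the fraction of misclustered vertices, minimized over label permutations. For $K=2$, random guessing has loss tending to $1/2$.

### 2.1 Reweighting by Observed Degrees

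Our estimators come from three observations.

- **Observation 1.** *Summing the layers gives each edge a vote, but the consensus is a vote among layers.* Suppose a vertex switches in a tenth of the layers and is nine times as active in those. Then it forms half of its edges as a member of the wrong community.
- **Observation 2.** *Dividing by expected degrees removes this bias.* Within a layer, $P_{ij}/(t_it_j)$ depends on $i$ and $j$ only through their labels. The row normalization in DC-MASE has a similar effect, but it needs degrees large enough to concentrate.
- **Observation 3.** *An estimate of $1/t_i$ needs only small relative bias.* Its variance may be very large, since the layers are averaged afterwards.

For a bounded function $w$ on $\{0,1,\dots\}$, let

$$g_w(s)=s\,\mathbb E\,w(\mathrm{Poi}(s)).$$

We want $g_w$ to be close to one over the range of expected degrees.

**Proposition 2.1 (Weights).**

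(a) *Chebyshev weights. Fix $k\ge1$ and $\kappa'>1$, and let $d'\to0$. Put*

$$p(s)=\mathrm{Ch}_k\Big(\frac{\kappa'+1-2s/d'}{\kappa'-1}\Big)\Big/\mathrm{Ch}_k\Big(\frac{\kappa'+1}{\kappa'-1}\Big).$$

*Define $w$ by $1-p(s)=s\sum_{j<k}w(j)s^j/j!$ and $w(j)=0$ for $j\ge k$. Then $|w(j)|\lesssim (d')^{-j-1}$, and on $[d',\kappa'd']$,*

$$|g_w-1|\le\operatorname{sech}\big(2k\operatorname{artanh}(\kappa')^{-1/2}\big)+O(d').$$

(b) *Cosine weights. Let $\beta>0$ and $0<d'\le1$. Put*

$$p(s)=\frac{\cos\big(2\sqrt{\beta(s-d')}\big)}{\cosh(2\sqrt{\beta d'})},\qquad w(j)=\frac{1-f(j+1)}{j+1},$$

*where $f(j)$ is the $j$th derivative of $e^sp(s)$ at zero. Then $\sup_j|w(j)|\lesssim e^{\beta/2}$, and $|g_w-1|\le\operatorname{sech}(2\sqrt{\beta d'})$ on $[d',\infty)$.*

**Algorithm 1 (Reweighted modularity, two communities).** The inputs are $w$ and $\varepsilon\in(0,1/2)$.

1. Hold out each edge independently with probability $\varepsilon$. Let $H^{(l)}$ be $\varepsilon^{-1}$ times the adjacency matrix of the held-out edges in layer $l$.
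2. Let $u_i^{(l)}$ be $w$ evaluated at the number of retained edges at $i$, and let $U^{(l)}=\operatorname{diag}(u^{(l)})$. Form
$$M=\frac1L\sum_lU^{(l)}\Big[(\mathbf 1^\top H^{(l)}\mathbf 1)H^{(l)}-H^{(l)}\mathbf 1\mathbf 1^\top H^{(l)}\Big]U^{(l)}.$$
3. Maximize $\langle M,Y\rangle$ over $Y\succeq0$ with unit diagonal. Output the signs of a leading eigenvector of the maximizer.

General connectivity matrices can cancel across layers. As in Lei and Lin (2023), we then count paths of length two.

**Algorithm 2 (Reweighted two-step paths, $K$ communities).** The input is $w$, extended by zero to negative integers.

1. In each layer, let $N_i$ be the degree of $i$ and $U_r=\operatorname{diag}(w(N_i-r))$. Let $X^{(l)}$ be $(\mathbf 1^\top A\mathbf 1)\,U_1AU_2AU_1$ with its diagonal set to zero.
2. Let $\bar X_1$ be the average of $X^{(l)}$ over the first $\lfloor L/2\rfloor$ layers, and $\bar X_2$ the average over the rest.
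3. Apply constant-factor approximate $K$-means to the rows of the $K$ leading eigenvectors of $\bar X_1$. This gives a membership matrix $\hat Z$.
4. Output the $K$ single-linkage clusters of the rows of $\bar X_2\hat Z$.

Both algorithms run in polynomial time.

## 3 Main Results

**Assumption 1 (Degree Range).** For all $i$ and $l$,

$$(1-n^{-1/4})\,d\le t_i^{(l)}\le(1+n^{-1/4})\,D.$$

**Assumption 2 (Random Switching).** The labels are $\pm1$, and $B^{(l)}_{rs}=1+\lambda_lrs$ with $\lambda_l\in[\lambda,1]$ for a fixed $\lambda\in(0,1]$. Independently over $i$ and $l$, we have $z^{(l)}_i=-z_i$ with probability $\delta$. The degree corrections may be random and may depend on all the labels in any way. With probability at least $1-1/n$, Assumption 1 holds and every layer is balanced:

$$\Big|\sum_i\theta_i^{(l)}z_i^{(l)}\Big|\le n^{-1/4}\|\theta^{(l)}\|_1.$$

**Assumption 3 (Arbitrary Switching).** Fix $K\ge2$ and $c_0\in(0,1/K)$. The parameters are deterministic, Assumption 1 holds, and:

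- each consensus community has at least $c_0n$ vertices;
- in each layer, each community of $z^{(l)}$ carries at least a fraction $c_0$ of $\|\theta^{(l)}\|_1$;
- the singular values of each $B^{(l)}$ lie in $[c_0,1/c_0]$;
- each vertex has $z_i^{(l)}\ne z_i$ in at most $\delta L$ layers.

Let $\mathcal R(d,D,\delta)$ and $\mathcal A(d,D,\delta)$ be the classes of models satisfying Assumptions 2 and 3, respectively. An estimator is *consistent* on a class if $\sup\mathbb E\ell(\hat z,z)\to0$. Recovery is *impossible* on a two-community class if $\inf_{\hat z}\sup\mathbb E\ell(\hat z,z)\to1/2$. Estimators may depend on the parameters that define the class.

### 3.1 Sharp Thresholds for Two Communities

**Theorem 3.1 (Bounded Heterogeneity).** *Fix $\delta\in[0,1/2)$, $\kappa>1$ and $c>0$. Suppose $d\to0$ and $L\le n^{1-c}$, and let*

$$k=1+\Big\lfloor\frac{a_\delta}{\operatorname{artanh}\kappa^{-1/2}}\Big\rfloor .$$

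(i) *If $Ld^{2k-1}\to\infty$, then Algorithm 1 with suitable Chebyshev weights is consistent on $\mathcal R(d,\kappa d,\delta)$.*

(ii) *If $Ld^{2k-1}\to0$, then recovery is impossible on $\mathcal R(d,\kappa d,\delta)$.*

The familiar threshold $Ld\to\infty$ is correct exactly when $\kappa\delta<1-\delta$. In particular it holds without switching, and it holds for every $\delta<1/2$ when the degrees are nearly homogeneous.

**Theorem 3.2 (Unbounded Heterogeneity).** *Fix $\delta\in(0,1/2)$ and $c>0$. Suppose $L\to\infty$, $L\le n^{1-c}$ and $\log L\ll D\le L^{o(1)}$.*

(i) *If $\liminf d\log L>2a_\delta^2$, then Algorithm 1 with suitable cosine weights is consistent on $\mathcal R(d,D,\delta)$.*

(ii) *If $\limsup d\log L<2a_\delta^2$, then recovery is impossible on $\mathcal R(d,D,\delta)$.*

**Example 1 (Ten Percent Switching).** For $\delta=0.1$ we have $a_\delta=\frac12\log2$. The theorems give the following values, with decimals rounded.

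| Degree heterogeneity | Critical number of layers |
|---|---|
| $1<\kappa<9$ | $d^{-1}$ |
| $9\le\kappa<33.97$ | $d^{-3}$ |
| $33.98<\kappa<75.5$ | $d^{-5}$ |
| $D\gg\log L$ | $\exp(0.24/d)$ |

**Remark 1 (Known Degrees).** The additional cost comes from not knowing the degree corrections. If the $t_i^{(l)}$ are known, the proof of Proposition A.1 applies with $u_i^{(l)}=1/t_i^{(l)}$. It gives consistency whenever $Ld\to\infty$ in the setting of Theorem 3.1, and whenever $d\ge L^{-o(1)}$ in that of Theorem 3.2.

### 3.2 Perfect Clustering and the Necessary Per-Layer Degree

**Theorem 3.3 (Arbitrary Switching).** *Fix $c\in(0,1)$. Suppose $n^c\le L\le n^{1/c}$ and $D\le n^{o(1)}$.*

(i) *There are $\delta_0,C>0$, depending only on $K,c_0,c$, with the following property. If $\delta\le\delta_0$ and $d\ge C/\log n$, then Algorithm 2 with suitable cosine weights satisfies $\ell(\hat z,z)=0$ with probability $1-O(n^{-10})$, uniformly on $\mathcal A(d,D,\delta)$.*

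(ii) *Let $K=2$ and $D\gg\log n$, and fix $\delta\in(0,1/2)$. If $\limsup d\log L<a_\delta^2/2$, then recovery is impossible on $\mathcal A(d,D,\delta)$.*

Part (i) allows most vertices of every layer to be isolated. In part (ii), taking $L=n^5$ and $d\asymp1/\log n$ gives each vertex $n^{5-o(1)}$ edges in total, and still no estimator beats guessing. So a per-layer condition, as ALA suggested, is indeed unavoidable in their switching model, and its correct order is $1/\log n$.

### 3.3 Overview of the Proofs

**Step 1: The tolerable bias.** After reweighting, vertex $i$ casts the vote $z_i^{(l)}g_w(t_i^{(l)})$ in layer $l$. Its average vote has the correct sign if $|g_w-1|<1-2\delta$. By (1), this needs polynomial degree $k$ for Chebyshev weights, and $\beta d>a_\delta^2$ for cosine weights.

**Step 2: The variance is paid twice.** Both ends of each edge are reweighted. A reweighted vote has second moment of order $d^{-k}$, or at most about $e^\beta$ for cosine weights. For an edge the corresponding costs are $d^{-(2k-1)}$ and $e^{2\beta}$, and $L$ must exceed them.

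**Step 3: Paying twice is necessary.** We choose degree corrections for which the degree of a non-isolated vertex leaves its layer label nearly uncorrelated with its consensus label. We also keep every layer subcritical. The labels in a connected component can then be learned only up to a common sign. Evidence about $z_i$ therefore requires a second vertex of the same component to be correlated with its own consensus label, and two small correlations multiply (Lemma B.2). In Theorem 3.2 the extremal Chebyshev measure has tails too heavy for this argument, so we damp it with a Jackson kernel.

## 4 Discussion

Switching and layer-specific degrees together change the number of layers required from $1/d$ to a higher power of $1/d$, or to an exponential. The optimal procedures weight a vertex by an oscillating function of its observed degree.

The sharp thresholds are proved for two balanced assortative communities and $L\le n^{1-c}$. We have not determined the threshold when $D/d\to\infty$ with $D=O(\log L)$, nor the sharp constant under Assumption 3. Unlike ALA, we keep $K$ and the conditioning of $B^{(l)}$ fixed and exclude polynomially large degrees. Our results are asymptotic, and the large variance of the weights may call for regularization in practice.

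## Appendix A: Proofs of Theorems 3.1(i) and 3.2(i)

### A.1 Proof of Proposition 2.1

(a) Since $p(0)=1$, the weights are well defined. The coefficient of $s^{j+1}$ in $p$ is $O((d')^{-j-1})$. We have $g_w(s)=e^{-s}(1-p(s))$, and (1) bounds $|p|$ on $[d',\kappa'd']$.

(b) The function $p$ is entire and $f(0)=p(0)=1$. Let $|s|=j\ge1$ and $x=j-\operatorname{Re}s$. Then

$$\big(\operatorname{Im}\sqrt{s-d'}\big)^2=\tfrac12\big(|s-d'|-\operatorname{Re}s+d'\big)\le x/2+d'.$$

Using $|\cos y|\le e^{|\operatorname{Im}y|}$ and $2\sqrt{\beta(x/2+d')}\le\beta/2+x+2d'$, we get $|e^sp(s)|\le e^{j+\beta/2+2}$. Cauchy's estimate and $j!\le e\sqrt j\,(j/e)^j$ give $|f(j)|\le e^3\sqrt j\,e^{\beta/2}$, which bounds $w$. Finally,

$$g_w(s)=e^{-s}\sum_{j\ge1}(1-f(j))\frac{s^j}{j!}=1-p(s),$$

and the cosine has modulus at most one for $s\ge d'$. ∎

### A.2 A Preliminary Lemma

Bounds of the following type appear in Gittens and Tropp (2009).

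**Lemma A.1.** *Let $Y$ be an $n\times m$ matrix with independent centered entries.*

(a) $\mathbb E\|Y\|_\square\le(\sqrt n+2\sqrt m)(\mathbb E\|Y\|_F^2)^{1/2}$.

(b) *If all variances are at most $\varsigma^2$, then $\mathbb E\max_{x\in\{\pm1\}^n}\|Y^\top x\|_2\le\varsigma(n+2\sqrt{nm})$.*

*Proof.* Let $Y_i$ be the rows and $\epsilon_i$ independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991) give, for any bounded set of vectors $y$,

$$\mathbb E\sup_y\sum_i|\langle Y_i,y\rangle|\le\sup_y\sum_i\mathbb E|\langle Y_i,y\rangle|+2\,\mathbb E\sup_y\Big\langle\sum_i\epsilon_iY_i,y\Big\rangle .$$

Take the sign vectors for (a) and the Euclidean unit ball for (b), and apply Cauchy–Schwarz to both terms. ∎

### A.3 Consistency for General Weights

**Proposition A.1.** *Fix $\varepsilon\in(0,1/2)$, $c>0$ and $\eta<1-2\delta$. Suppose $L\to\infty$, $L\le n^{1-c}$ and $nd\ge1$, and that $D$ and $\kappa=D/d$ are at most $n^{o(1)}$. Suppose also that*

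- $|g_w-1|\le\eta$ *on* $[(1-2\varepsilon)d,D]$;
- $|w|\le W$, *and* $\mathbb Ew(\mathrm{Poi}(s))^2\le v$ *for* $0\le s\le D$;
- $DW^2=o(L)$ *and* $D^3(1+D)v^2=o(L)$.

*Then Algorithm 1 is consistent on $\mathcal R(d,D,\delta)$.*

*Proof.* In Steps 1 and 2 we condition on labels and degree corrections that satisfy the degree and balance conditions. All bounds are uniform over these. We drop the layer index where possible and write $\zeta=z^{(l)}$.

Balance gives $t_i=(1+o(1))\theta_i\|\theta\|_1$. Hence $\|\theta\|_1^2\gtrsim nd$, $\theta_i/\|\theta\|_1\lesssim\kappa/n$, and $P_{\max}:=\max P_{ij}\lesssim\kappa D/n$. Deleting the diagonal of $P$ changes each $t_i$ by a factor $1+o(1)$. For the rest of this proof, $P$ has zero diagonal, $t=P\mathbf 1$ and $S=\mathbf 1^\top t$. For $i\ne j$,

$$SP_{ij}-t_it_j=t_it_j\big(\lambda_l\zeta_i\zeta_j+o(1)\big).\tag{2}$$

**Step 1: Poissonization.** Couple each Bernoulli edge with a $\mathrm{Poi}(P_{ij})$ number of parallel edges, so that the expected absolute difference is at most $P_{ij}^2$. Use the same hold-out decision for shared edges. The expected number of differing edges in a layer is $O(\kappa^2D^2)$.

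With probability $1-o(1)$, all degrees in both models are at most $\Delta=12D+\log^2n$. Pass from one model to the other one edge at a time, making deletions first. Changing a held-out edge alters the layer's summand in $M$ by $O(n\Delta W^2)$ in entrywise $\ell_1$ norm. Changing a retained edge affects two rows and columns, and alters it by $O(n\Delta^2W^2)$. So $M$ changes in $\|\cdot\|_\square$ by $O_P(n^{1+o(1)}D^2W^2)=o_P(n^2)$.

We may therefore work in the Poisson model. There $u$ and $H$ are independent, $\mathbb EH=P$, and $\operatorname{Var}H_{ij}=P_{ij}/\varepsilon$. With $s_i=(1-\varepsilon)t_i\in[(1-2\varepsilon)d,D]$, we have $\mathbb Eu_i=g_w(s_i)/s_i$. For $i\ne j$, the variables $u_i$ and $u_j$ are independent given that no retained edge joins $i$ and $j$. Thus

$$\mathbb Eu_iu_j=\mathbb Eu_i\,\mathbb Eu_j+O(W^2P_{\max}),\qquad\mathbb Eu_i^2u_j^2\le\bar v^2:=v^2+W^4P_{\max}.\tag{3}$$

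Since $DW^2=o(L)$ and $L\le n^{1-c}$, we have $D^2W^2P_{\max}\to0$ and $D^3(1+D)\bar v^2=o(L)$.

**Step 2: Concentration.** Put $\hat S=\mathbf 1^\top H\mathbf 1$ and $e=H\mathbf 1-t$. The bracket in the definition of $M$ equals

$$(\hat S-S)H+S(H-P)-(et^\top+te^\top)-ee^\top+(SP-tt^\top).$$

Let $M_1,\dots,M_5$ be the corresponding parts of $M$. Note that $1\lesssim S\lesssim nD$, $\operatorname{Var}\hat S\lesssim S$ and $\operatorname{Var}e_i\lesssim D$.

*The term $M_1$.* By independence of $u$ and $H$,

$$\mathbb E\|M_1\|_\square\le\bar v\max_l\mathbb E\big[|\hat S-S|\hat S\big]\lesssim\bar v(nD)^{3/2}=o(n^2).$$

*The term $M_2$.* Given the weights, its upper triangle has independent centered entries. Also $\mathbb E\|M_2\|_F^2\lesssim(nD)^3\bar v^2/L$. Lemma A.1(a) and Jensen's inequality give $\mathbb E\|M_2\|_\square\lesssim n^2(D^3\bar v^2/L)^{1/2}=o(n^2)$.

*The terms $M_3$ and $M_5$.* Each off-diagonal entry is an average of $L$ independent variables. Their second moments are $O(D^3\bar v^2)$ for $M_3$ and $O(D^4\bar v^2)$ for $M_5$, and $M_3$ is centered. The diagonals have expected $\ell_1$ norm $O(n(D^{3/2}+D^2)v)=o(n^2)$. Hence $\|M_3\|_\square$ and $\|M_5-\mathbb EM_5\|_\square$ are $o_P(n^2)$.

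*The term $M_4$.* We have $\|M_4\|_\square\le L^{-1}\max_x\|Y^\top x\|_2^2$, where $Y_{il}=u_i^{(l)}e_i^{(l)}$. Split $e_i=\sum_j(H_{ij}-P_{ij})$ into the sums over $j<i$ and over $j>i$. Given the weights, each resulting part of $Y$ has independent centered entries of variance $O(DW^2)$. Lemma A.1(b) gives $\|M_4\|_\square=O_P(n^2DW^2/L)=o_P(n^2)$.

Computing $\mathbb EM_5$ from (2) and (3), we conclude that

$$\Big\|(1-\varepsilon)^2M-\frac1L\sum_l\lambda_lx^{(l)}x^{(l)\top}\Big\|_\square=o_P(n^2),\qquad x_i^{(l)}=z_i^{(l)}g_w(s_i^{(l)}).$$

**Step 3: Averaging the switches.** We now stop conditioning. The $n\times L$ matrix $\Xi_{il}=z_i^{(l)}-(1-2\delta)z_i$ has independent, bounded, centered entries. Put $y^{(l)}=x^{(l)}-\Xi_{\cdot l}$. Whatever the admissible degree corrections are,

$$z_iy_i^{(l)}\ge1-2\delta-\eta>0,\qquad|x_i^{(l)}|\le2,\qquad|y_i^{(l)}|\le2.$$

In each layer, $xx^\top-yy^\top=\Xi_{\cdot l}x^\top+y\,\Xi_{\cdot l}^\top$. Replacing $x$ by $y$ in Step 2 therefore costs at most $(4n/L)\|\Xi\|_\square$. By Lemma A.1(a), this is $O_P(n^2(L^{-1/2}+n^{-1/2}))$. So there is a matrix $M^*$ with

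$$\|M-M^*\|_\square=o_P(n^2),\qquad z_iz_jM^*_{ij}\ge c_1:=\lambda(1-2\delta-\eta)^2\quad\text{for all }i,j.$$

**Step 4: Rounding.** Grothendieck's inequality gives $|\langle X,Y\rangle|\le2\|X\|_\square$ for every $X$ and every $Y\succeq0$ with unit diagonal. The maximizer $\hat Y$ has entries in $[-1,1]$, so

$$c_1\sum_{ij}(1-z_iz_j\hat Y_{ij})\le\langle M^*,zz^\top-\hat Y\rangle\le\langle M^*-M,zz^\top-\hat Y\rangle=o_P(n^2).$$

Thus $z^\top\hat Yz=(1-o_P(1))n^2$. Since $\hat Y\succeq0$ has trace $n$, its leading unit eigenvector is within $o_P(1)$ of $\pm z/\sqrt n$. The signs of that eigenvector have loss $o_P(1)$, and the loss is bounded. ∎

### A.4 Proofs of the Two Upper Bounds

*Proof of Theorem 3.1(i).* We have $k\operatorname{artanh}\kappa^{-1/2}>a_\delta$. Choose $\varepsilon$ so small that this remains true with $\kappa'=\kappa/(1-2\varepsilon)$ in place of $\kappa$. Use Chebyshev weights with $d'=(1-2\varepsilon)d$.

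By (1), the bias condition of Proposition A.1 holds. We may take $W\lesssim d^{-k}$ and $v\lesssim\sum_{j<k}d^{-2j-2}d^j\lesssim d^{-k-1}$. Both $DW^2$ and $D^3v^2$ are then $O(d^{1-2k})=o(L)$. Finally, $Ld^{2k-1}\to\infty$ implies $L\to\infty$ and $nd\to\infty$. ∎

*Proof of Theorem 3.2(i).* Decreasing $d$ enlarges the class, so assume $d=x/\log L$ with a fixed $x>2a_\delta^2$. Use cosine weights with $d'=(1-2\varepsilon)d$ and $\beta=(\frac12-\varepsilon)\log L$.

For small $\varepsilon$ we have $\beta d'>a_\delta^2$, so the bias condition holds by (1). Taking $v=W^2$ gives $v^2\lesssim L^{1-2\varepsilon}$. Since $D\le L^{o(1)}$, Proposition A.1 applies. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 A Family of Priors

Throughout this appendix, $T$ and $T/d$ are at most $n^{o(1)}$, and $L$ is at most polynomial in $n$. Let $\mu$ be a probability measure on $[d,T]$. Let $\sigma$ be a signed measure with $|\sigma|\le\mu$ and $\int d\sigma=1-2\delta$. Put $\bar\tau=\int t\,d\mu$.

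Draw $z$ uniformly from $\{\pm1\}^n$. Independently for each vertex and layer, draw a pair $(\tau,\xi)$ with

$$\mathbb P(\tau\in dt,\ \xi=\pm1)=\tfrac12(\mu\pm\sigma)(dt).$$

Set $z_i^{(l)}=z_i\xi$, $\theta_i^{(l)}=\tau/\sqrt{n\bar\tau}$ and $\lambda_l=\lambda$. The switches are independent and have probability $\delta$. Within a layer, writing $\zeta=z^{(l)}$,

$$P_{ij}=\frac{\tau_i\tau_j(1+\lambda\zeta_i\zeta_j)}{n\bar\tau}\le n^{-1+o(1)}.$$

After averaging over $z$, the pairs $(\tau_j,\zeta_j)$ in a layer are i.i.d., with $\tau_j\sim\mu$ and $\zeta_j$ an independent uniform sign. By Hoeffding's inequality, with probability $1-n^{-\omega(1)}$ every layer satisfies

$$\Big|\frac{\sum_j\tau_j}{n\bar\tau}-1\Big|+\frac{|\sum_j\tau_j\zeta_j|}{n\bar\tau}\le\frac Td\,\frac{\log n}{\sqrt n}=n^{-1/2+o(1)}.\tag{4}$$

Suppose $T\le D$. By Markov's inequality, the model given $z$ then lies in $\mathcal R(d,D,\delta)$ for all but a vanishing fraction of the vectors $z$. So it suffices to show that the Bayes risk tends to $1/2$.

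Fix a vertex $i$. Let $\mathrm{TV}$ be the total variation distance between the laws of the data given $z_{-i}$ and $z_i=\pm1$.

**Lemma B.1.** *If $\mathbb E\,\mathrm{TV}\to0$, then the Bayes risk tends to $1/2$.*

*Proof.* For any estimator and any $j\neq i$, we have $|\mathbb E\,\hat z_i\hat z_jz_iz_j|\le\mathbb E\,\mathrm{TV}$. By exchangeability, $\mathbb E\langle\hat z,z\rangle^2=o(n^2)$. Now use $\ell(\hat z,z)=(1-|\langle\hat z,z\rangle|/n)/2$. ∎

### B.2 Information Requires Two Vertices

Define

$$h(j)=\frac{\int e^{-t}t^j\,d\sigma}{\int e^{-t}t^j\,d\mu}\in[-1,1].$$

In the Poisson limit, this is the correlation between the layer label and the consensus label of a vertex of degree $j$.

**Lemma B.2.** *Suppose $b:=2\bar\tau^{-1}\int t^2d\mu\le1/2$. In one layer, let $\mathcal C$ be the connected component of $i$ and $N_j$ the degree of $j$. Then $\mathbb E|\mathcal C|^2\lesssim1+T$, and*

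$$(\mathbb E\,\mathrm{TV})^2\lesssim L\,\mathbb E\Big[\min\Big\{1,\ |h(N_i)|\sum_{j\in\mathcal C\setminus\{i\}}|h(N_j)|\Big\}^2\Big]+Ln^{-1+o(1)}.$$

*Proof.* **Step 1: Component size.** We use the tree-graph argument of Aizenman and Newman (1984). If $j,j'\in\mathcal C$, the layer contains a tree made of three paths from a common vertex to $i$, $j$ and $j'$. Call their lengths $e_1,e_2,e_3\ge0$, with sum $e$.

For given lengths with $e\ge1$, there are at most $n^e$ such labelled trees. Each is present with probability at most $(2/(n\bar\tau))^e\prod_x\int t^{\deg x}d\mu$, where the product is over its vertices. Note that $2\bar\tau\le b$ and $\int t^3d\mu\le T\int t^2d\mu$. The expected number of trees is therefore at most $2\bar\tau b^{e-1}\le b^e$ for a path. For a tree with a vertex of degree three it is at most $4T\bar\tau b^{e-2}\le2Tb^{e-1}$. Summing over the lengths proves the first claim.

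**Step 2: Revealing the rest of the layer.** In each layer, also reveal $(\tau_j,\zeta_j)$ for all $j\notin\mathcal C$. This can only increase $\mathrm{TV}$. Let $Q_\pm$ be the laws of one augmented layer given $z_{-i}$ and $z_i=\pm1$, and put

$$R=\frac{dQ_+-dQ_-}{dQ_++dQ_-}.$$

Then $\int(\sqrt{dQ_+}-\sqrt{dQ_-})^2\le2\,\mathbb E[R^2\mid z_{-i}]$. The layers are i.i.d. given $z$, and squared Hellinger distance is subadditive. Hence

$$(\mathbb E\,\mathrm{TV})^2\le2L\,\mathbb ER^2.\tag{5}$$

Factors involving only vertices outside $\mathcal C$ cancel from $R$. So $R=(I_+-I_-)/(I_++I_-)$, where $I_\pm$ is the value at $z_i=\pm1$ of

$$\sum_{\zeta\in\{\pm1\}^{\mathcal C}}\int\Psi\prod_{jj'\text{ an edge of }\mathcal C}(1+\lambda\zeta_j\zeta_{j'})\prod_{j\in\mathcal C}\tau_j^{N_j}\,(\mu+z_j\zeta_j\sigma)(d\tau_j).$$

Here $\Psi$ is the product of $1-P_{jj'}$ over the non-adjacent pairs that meet $\mathcal C$.

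Suppose (4) holds and $|\mathcal C|\le\sqrt n$. Then, for all values of the integration variables and each $j\in\mathcal C$,

$$\sum_{j'\notin\mathcal C}P_{jj'}=\tau_j+O(n^{-1/2+o(1)}).$$

Pairs inside $\mathcal C$ and the second-order terms of the logarithm contribute $O(|\mathcal C|^2n^{-1+o(1)})$ to $\log\Psi$. Thus, uniformly,

$$\log\Psi=-\sum_{j\in\mathcal C}\tau_j+O(|\mathcal C|n^{-1/2+o(1)}).$$

Let $R_0$ be obtained from $R$ by replacing $\Psi$ with $\exp(-\sum_{j\in\mathcal C}\tau_j)$. All integrands and measures are nonnegative, and $R=\tanh(\frac12\log(I_+/I_-))$. Therefore

$$|R-R_0|\lesssim|\mathcal C|n^{-1/2+o(1)}.$$

This bound is trivial when $|\mathcal C|>\sqrt n$. By Step 1, $\mathbb E(R-R_0)^2\le n^{-1+o(1)}$.

**Step 3: Sign symmetry.** Let $\mathbb E_0$ be expectation over $\zeta\in\{\pm1\}^{\mathcal C}$ with weights proportional to $\prod(1+\lambda\zeta_j\zeta_{j'})$, the product being over the edges of $\mathcal C$. Integrating out the $\tau_j$ gives

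$$R_0=h(N_i)\,\frac{\mathbb E_0[\zeta_i\Phi]}{\mathbb E_0\Phi},\qquad\Phi=\prod_{j\in\mathcal C\setminus\{i\}}\big(1+z_j\zeta_jh(N_j)\big).$$

The weights are invariant under $\zeta\mapsto-\zeta$, so $\mathbb E_0\zeta_i=0$. Put $s=\sum_{j\in\mathcal C\setminus\{i\}}|h(N_j)|$.

If $s\le1/2$, then $1-s\le\Phi\le e^s$, and the ratio has modulus at most $(e^s-1)/(1-s)\le3s$. If $s>1/2$, its modulus is at most $1\le3s$. Hence $|R_0|\le\min\{1,3|h(N_i)|s\}$, and (5) completes the proof. ∎

### B.3 Proof of Theorem 3.1(ii)

The next lemma is the standard dual form of the extremal property of Chebyshev polynomials.

**Lemma B.3.** *For each $m\ge0$ there is a signed measure $\sigma_m$ on $[d,T]$ such that $\int q\,d\sigma_m=q(0)$ for all polynomials $q$ of degree at most $m$, and*

$$\|\sigma_m\|=\cosh\big(2m\operatorname{artanh}\sqrt{d/T}\big).$$

*Proof.* For $m=0$, take a unit point mass. Otherwise, interpolate at the $m+1$ extremal points of $\mathrm{Ch}_m$ rescaled to $[d,T]$. Give each point the value at zero of its Lagrange basis polynomial.

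These masses alternate in sign, as do the values $\pm1$ of the rescaled polynomial at the points. So $\|\sigma_m\|$ equals the modulus of that polynomial at zero, which is given by (1). ∎

Take $T=\kappa d$ and $\sigma=(1-2\delta)\sigma_{k-1}$. By the definition of $k$ and (1), $\|\sigma\|\le1$. Let $\mu$ be $|\sigma|$ plus the remaining mass placed at $d$. Then $b\le2T\to0$.

The moments of $\sigma$ of orders $1,\dots,k-1$ vanish. Expanding $e^{-t}$ gives $\int e^{-t}t^jd\sigma=O(d^k)$ for $1\le j<k$. Hence

$$|h(j)|\lesssim d^{\max\{k-j,0\}}\qquad(j\ge1).$$

For fixed $e$, the probability that $\mathcal C$ has at least $e$ edges is $O(d^e)$. Indeed, $\mathcal C$ then contains a connected subgraph through $i$ with exactly $e$ edges. There are $O(n^e)$ such subgraphs, and $P_{jj'}\lesssim d/n$.

If $\mathcal C$ has exactly $e$ edges, with $1\le e\le2k-2$, then $N_i+N_j\le e+1$ for each other vertex $j\in\mathcal C$. So $|h(N_i)h(N_j)|\lesssim d^{2k-1-e}$. The expectation in Lemma B.2 is therefore at most a constant times

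$$d^{2k-1}+\sum_{e=1}^{2k-2}d^e\,d^{2(2k-1-e)}\lesssim d^{2k-1}.$$

Since $Ld^{2k-1}\to0$ and $L\le n^{1-c}$, Lemmas B.2 and B.1 finish the proof. ∎

### B.4 A Subcritical Prior with Many Vanishing Moments

**Lemma B.4.** *Fix $0<x<2a_\delta^2$, and let $d=x/\Lambda$ with $\Lambda\to\infty$. There are a constant $\gamma>0$, a number $T\asymp\Lambda$ and a pair $(\sigma,\mu)$ as in Section B.1 with the following properties for large $\Lambda$.*

(a) $\int t^2d\mu\lesssim d^2$.

(b) *If $F$ is entire, $F(0)=0$, and $|F(t)|\le e^{|t|-\operatorname{Re}t}$ for $|t|\le T$, then $|\int F\,d\sigma|\le e^{-(1/4+2\gamma)\Lambda}$.*

(c) $\sup_{j\ge1}|h(j)|\le e^{-(1/4+\gamma)\Lambda}$.

*Proof.* Choose $\alpha>0$ with $(1+2\alpha)\sqrt{(1+\alpha)x/2}<a_\delta$. Then choose $y\in(0,1)$ so small that

$$\frac{1+\alpha}2\Big(1-\frac{\cosh y-1}{y^2}\Big)=\frac14+3\gamma\quad\text{with }\gamma>0.$$

Set

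$$m=\Big\lceil\frac{(1+\alpha)\Lambda}{2y}\Big\rceil,\qquad r=\lceil\alpha m\rceil,\qquad T_0=\frac my,\qquad T=8T_0.$$

The Jackson kernel

$$q(t)=\Big(\frac{\sin r\phi}{r\sin\phi}\Big)^4,\qquad t=T_0\sin^2\phi,$$

is a polynomial in $t$ of degree $2r-2$ with $q(0)=1$. On $[0,T_0]$ it satisfies $0\le q\le1$ and $t^2q(t)\le(T_0/r^2)^2\lesssim d^2$.

Take $\sigma_{m+2r}$ from Lemma B.3 on $[d,T_0]$, and put $\sigma=(1-2\delta)\,q\,\sigma_{m+2r}$. Then

$$\int Q\,d\sigma=(1-2\delta)Q(0)\quad\text{for all polynomials }Q\text{ of degree at most }m.\tag{6}$$

Moreover,

$$(m+2r)\operatorname{artanh}\sqrt{d/T_0}\to(1+2\alpha)\sqrt{(1+\alpha)x/2}<a_\delta,$$

so $\limsup\|\sigma\|<1$ by (1). Let $\mu$ be the sum of $|\sigma|$, the uniform measure of mass $\Lambda^{-4}$ on $[d,T]$, and the remaining mass placed at $d$.

(a) Each of the three parts of $\mu$ has second moment $O(d^2)$.

(b) Consider the ellipse $t=T_0\sin^2((\phi+\mathrm iy)/2)$, $\phi\in\mathbb R$. On it, $|t|\le2T_0$ and

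$$|t|-\operatorname{Re}t=2(\operatorname{Im}\sqrt t)^2\le T_0(\cosh y-1).$$

Bernstein's theorem (Trefethen, 2013, Theorem 8.2) gives a polynomial $Q$ of degree at most $m$ with

$$\sup_{[0,T_0]}|F-Q|\le\frac{2e^{-my}}{e^y-1}\max_{\text{ellipse}}|F|\lesssim e^{-my+T_0(\cosh y-1)}\le e^{-(1/4+3\gamma)\Lambda}.$$

By (6) and $F(0)=0$, the integral $|\int F\,d\sigma|$ is at most twice this supremum.

(c) First let $1\le j\le4T_0$. Apply (b) to $F(t)=e^{-t}t^j/j!$. By Markov's inequality, this gamma density puts mass at least $1/3$ on $[d,T]$. So $\int F\,d\mu\gtrsim\Lambda^{-5}$, and $|h(j)|\lesssim\Lambda^5e^{-(1/4+2\gamma)\Lambda}$.

Now let $j>4T_0$. Then $e^{-t}t^j$ is increasing on $[0,4T_0]$. The measure $\sigma$ is supported on $[d,T_0]$, while $\mu([2T_0,4T_0])\ge\Lambda^{-4}/4$. Hence

$$|h(j)|\le4\Lambda^4e^{T_0}2^{-j}\le4\Lambda^4e^{-T_0}.$$

Since $T_0\ge(1/4+3\gamma)\Lambda$, the claim follows. ∎

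### B.5 Proofs of Theorems 3.2(ii) and 3.3(ii)

*Proof of Theorem 3.2(ii).* Increasing $d$ shrinks the class, so assume $d=x/\log L$ with a fixed $x<2a_\delta^2$. Apply Lemma B.4 with $\Lambda=\log L$. Then $T\le D$ eventually, and $b\lesssim d\to0$ by part (a). Lemma B.2 and part (c) give

$$(\mathbb E\,\mathrm{TV})^2\lesssim L\cdot L^{-1-4\gamma}\,\mathbb E|\mathcal C|^2+o(1)\lesssim L^{-4\gamma}\log L+o(1)\to0.$$

Now apply Lemma B.1. ∎

*Proof of Theorem 3.3(ii).* Choose $\delta'<\delta$ with $\limsup d\log L<a_{\delta'}^2/2$. Put $\Lambda=4\log L$. After increasing $d$, we may assume $d=x/\Lambda$ with a fixed $x<2a_{\delta'}^2$.

Use the prior of Lemma B.4 with switching probability $\delta'$ and $\lambda=1/2$. By (4), Hoeffding's inequality and $L\ge n^c$, the realized parameters lie in $\mathcal A(d,D,\delta)$ with probability $1-o(1)$. It remains to show that $\mathbb E\,\mathrm{TV}\to0$.

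Reveal $(\tau_j,\zeta_j)$ for every $j\ne i$ in every layer. Only the edges at $i$ then carry information about $z_i$. Given $\tau_i=t$ and $\zeta_i=\pm1$, they are independent with means $tq_j^\pm$, where $q_j^\pm=\tau_j(1\pm\lambda\zeta_j)/(n\bar\tau)$.

For an event $E$ determined by these edges in one layer, let $G_\pm(t)$ be its conditional probability. This is a polynomial in $t$, and $G_+(0)=G_-(0)$. Under (4), for complex $t$ with $|t|\le T$,

$$|G_\pm(t)|\le\prod_{j\ne i}\big(|tq_j^\pm|+|1-tq_j^\pm|\big)\le\exp\Big\{(|t|-\operatorname{Re}t)\sum_jq_j^\pm+\frac{|t|^2}2\sum_j(q_j^\pm)^2\Big\}\le2e^{|t|-\operatorname{Re}t}.$$

The probabilities of $E$ under $z_i=\pm1$ differ by $\int(G_+-G_-)\,d\sigma$. By Lemma B.4(b), this is at most $4L^{-1-8\gamma}$ in modulus. Summing over the layers gives $\mathbb E\,\mathrm{TV}\le4L^{-8\gamma}+o(1)\to0$. ∎

## Appendix C: Proof of Theorem 3.3(i)

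Decreasing $d$ enlarges the class, so assume $d=C/\log n$. Use cosine weights with $d'=d/2$ and $\beta=(c/4)\log n$. Then $|w|\le W\lesssim n^{c/8}$, and

$$|g_w(t_i^{(l)})-1|\le\eta:=\operatorname{sech}\sqrt{cC/2}.$$

Below, the constants multiplying $\eta$ and $\delta$ depend only on $K$ and $c_0$.

**Step 1: The mean of one layer.** Drop the layer index and write $\zeta=z^{(l)}$. Let $V_r=\sum_{\zeta_j=r}\theta_j$ and $S=\sum_it_i$. Assumption 3 gives $V_r\asymp(BV)_r\asymp\|\theta\|_1$. Also $t_i=\theta_i(BV)_{\zeta_i}$, so $S\asymp\|\theta\|_1^2\gtrsim nd$ and $P_{ij}\le n^{-1+o(1)}$. Define

$$J=\operatorname{diag}(BV)^{-1}B\operatorname{diag}(BV)^{-1},\qquad G=S\,J\operatorname{diag}\big(V_r(BV)_r\big)J.$$

Then $P_{ij}=t_it_jJ_{\zeta_i\zeta_j}$. The eigenvalues of $G$ lie between two positive constants depending only on $K$ and $c_0$.

Take distinct vertices $i,m,j$ and condition on $A_{im}=A_{mj}=1$. Under this conditioning, $\mathbb E|\mathbf 1^\top A\mathbf 1/S-1|\le n^{-1/2+o(1)}$. Unless $A_{ij}=1$, the numbers $N_i-1$, $N_m-2$ and $N_j-1$ count the edges from $i,m,j$ to the other $n-3$ vertices. These three counts are independent.

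By Le Cam's inequality, a sum of independent Bernoulli variables with means $p_r$ is within $\sum_rp_r^2$ of $\mathrm{Poi}(\sum_rp_r)$ in total variation. So the triple is within $n^{-1+o(1)}$ of independent Poisson variables with means $t_i,t_m,t_j$. It follows that

$$\mathbb EX_{ij}=S\sum_{m\ne i,j}J_{\zeta_i\zeta_m}t_mJ_{\zeta_m\zeta_j}\Big[g_w(t_i)g_w(t_m)g_w(t_j)+O(W^3n^{-1/2+o(1)})\Big].$$

The coefficients in front of the bracket are nonnegative and sum to $G_{\zeta_i\zeta_j}+o(1)$. Therefore

$$\mathbb EX_{ij}=G_{\zeta_i\zeta_j}+O(\eta)+o(1).$$

In each half of the layers, the fraction in which $i$ or $j$ switches is at most $5\delta$. Let $\bar G_1,\bar G_2$ be the averages of $G$ over the two halves, and let $Z$ be the consensus membership matrix. Then

$$(\mathbb E\bar X_r)_{ij}=(Z\bar G_rZ^\top)_{ij}+O(\eta+\delta)+o(1)\qquad(i\ne j,\ r=1,2).\tag{7}$$

The diagonal entries differ by $O(1)$.

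**Step 2: Initial clustering.** Replace $X^{(l)}$ by zero if layer $l$ has a degree above $\Delta=12D+\log^2n$. This happens with probability $n^{-\omega(1)}$. Since $|X_{ij}|\le n^3W^3$ always, (7) is unaffected. The absolute row sums of $X^{(l)}$ are now at most $n\Delta^3W^3$.

We use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). It bounds the norm of an average of $L$ independent centered symmetric $n\times n$ matrices, each of norm at most $\rho$, by $O(\rho\sqrt{\log n/L})$ with probability $1-O(n^{-10})$. With this probability,

$$\|\bar X_1-\mathbb E\bar X_1\|\lesssim n\Delta^3W^3\sqrt{\log n/L}\le n^{1-c/8+o(1)}.$$

By (7), $\|\bar X_1-Z\bar G_1Z^\top\|\le n\,(O(\eta+\delta)+o(1))$. The matrix $Z\bar G_1Z^\top$ has rank $K$, and its nonzero eigenvalues are of order $n$.

Lemmas 2.1, 5.1 and 5.3 of Lei and Rinaldo (2015) now apply. For such a block matrix with communities of size of order $n$, they show that a perturbation of norm $\epsilon n$, with $\epsilon$ below a constant, makes approximate $K$-means misclassify a fraction $O(\epsilon^2)$ of the vertices. So if $\eta+\delta$ is small enough, $Z^\top\hat Z/n$ has smallest singular value at least $c_0/2$.

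**Step 3: Perfect clustering.** The matrix $\bar X_2$ is independent of $\hat Z$. Given $\hat Z$, each entry of $\bar X_2\hat Z/n$ is an average of independent variables bounded by $\Delta^3W^3$. By Hoeffding's inequality, all entries are within $o(1)$ of their conditional means with probability $1-O(n^{-10})$.

By (7), row $i$ is then within $O(\eta+\delta)+o(1)$ of row $z_i$ of $\bar G_2Z^\top\hat Z/n$. This $K\times K$ matrix has smallest singular value bounded below, so its rows are separated by a positive constant depending only on $K$ and $c_0$. Choose $C$ large and $\delta_0$ small. Every distance within a community is then smaller than every distance between communities, and single linkage returns $z$ up to a permutation of the labels. ∎
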